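\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={32pc,52pc]}{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
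\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal adaptive control with separable drift and volatility
uncertainty and degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian control, on a finite horizon, of a diffusion whose drift is
linear and whose covariance is affine in a bounded hidden parameter. The
coefficients are bounded, continuous and Lipschitz in the state, the control
set is compact, and the costs are continuous, nonnegative and of polynomial
growth. The noise may degenerate. Parts of the parameter can then be learned in
zero time, and the laws belonging to different parameters need not be
equivalent. For controls satisfying a no-leakage condition, which cannot simply
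be dropped, we prove that the strong and the weak formulation have the same
value. There are $\eps$-optimal controls which are piecewise constant and use
finitely many observations. The value function is the largest viscosity
solution of an HJB equation with a concavity constraint. Cohen, Knochenhauer
and Merkel treated the case of a known, uniformly elliptic volatility. The
continuity and uniqueness which hold in that case fail in general.
\end{abstract}

\section{Introduction}

A controller who does not know a parameter of her system has to steer and to
experiment at the same time. Cohen, Knochenhauer and Merkel \cite{CKM} analyzed
this situation for a diffusion whose drift is linear in a hidden random vector.
Their main theorem states that the strong and weak values coincide, that
piecewise constant controls are $\eps$-optimal, and that the value function is
the unique viscosity solution of an HJB equation.

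That theorem rests on two hypotheses about the noise: the volatility is bounded
away from zero, and it does not involve the hidden parameter. The case in which
it does is set aside in \cite[Remark~2.2]{CKM} as a problem of a different
nature. In this paper we remove both hypotheses and determine what becomes of
the three assertions.

\subsection{Problem description}

The observed state takes values in $\R^d$ and follows
\[
  \rd Y_s=b(s,Y_s,u_s)\lambda\,\rd s+\sigma(s,Y_s,u_s,\lambda)\,\rd W_s .
\]
The hidden vector $\lambda$ has an arbitrary compactly supported prior, and
$\sigma\sigma^\intercal$ is affine in $\lambda$ and may have any rank. Apart
from this, we assume boundedness, continuity and Lipschitz conditions as in
\cite{CKM}; see Assumptions~\ref{a:prior}--\ref{a:cost}.

Besides the gradual learning of \cite{CKM}, there are now two noiseless sources
of information: the quadratic variation of $Y$, and the drift in directions
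without noise. Whether they are active, and what they disclose, depends on
time, state and control. This also calls for care in the choice of controls.
A control that is merely adapted to the state it generates can read $\lambda$
and then announce it through a noiseless channel. We exclude such leakage by
requiring that, from every stopping time on, likelihood ratios obey Girsanov's
formula for as long as the accumulated information is finite
(Definition~\ref{d:weak}). All feedbacks whose closed loop is well posed in law
have this property, and so do all weak controls of \cite{CKM}.

Under these assumptions, Theorem~\ref{t:main} establishes the following.
\begin{itemize}
\item The strong and the weak value coincide.
\item They are the limit of the values over controls which observe the state,
and change their action, only on a dyadic grid.
\item The value function is upper semicontinuous, and it is the largest
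viscosity solution, in the sense of Definition~\ref{d:visc}, of an HJB equation
with a concavity constraint.
\end{itemize}
The last statement is weaker in form than its counterpart in \cite{CKM}.
Section~\ref{s:example} shows that the value function can be discontinuous,
that the equation can have other solutions, and that adding a small noise and
passing to the limit can give the wrong value.

The usual way to discretize a partially observed control is to work under a
reference measure, where likelihoods depend continuously on the control. Here
an arbitrarily small change of the control can turn equivalent laws into
singular ones. We proceed in two stages. While the information is finite, a
piecewise constant controller simulates the given control, feeding it with a
Brownian motion recovered from the state by inverting $\sigma$ above a
threshold $\eps$. The inversion amplifies errors by $1/\eps$, and the main
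estimate shows that the tracking error is $o(\eps)$. Once the information
becomes infinite, we show that the posterior can be moved, at no cost, onto
affine subspaces of smaller dimension. An induction on this dimension completes
the argument.

\subsection{Related literature}

Besides \cite{CKM}, the closest work is that of Cox, K\"allblad and Wang
\cite{CKW}. Building on \cite{CKLS}, they allow a nonseparable drift, with unit
volatility and with coefficients that do not depend on the observed state. Weak
formulations under a reference measure go back to \cite{FP}. For recent work on
the associated HJB equations see \cite{BEHZ,CF,WX}, and for time discretization
see \cite{PY}. In these models the observation noise is nondegenerate and
carries no information on the hidden variable. That a control can disclose the
hidden variable through the quadratic variation has been noted in \cite{HCFS}.

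Filtering with noiseless observations or signal-dependent noise is studied,
without control, in \cite{CKX,JL}, and control of Markov chains under noiseless
observation in \cite{Cal}. The time at which two laws become singular is the
separating time of \cite{CU}. We do not know of an earlier equality of values
for controlled diffusions which allows the laws to separate in this way.

Several tools are borrowed. Writing the value as an infimum of linear functions
of the prior is classical \cite{SS}. Tracking a simulated system is the method
of control with a guide \cite{KS}. Convexity constraints in the belief variable
appear in the equations for games with incomplete information \cite{Car}. We
also use Krylov's shaking of coefficients \cite{Kry} and Perron's method
\cite{Ish}.

Section~\ref{s:problem} sets up the problem, and Section~\ref{s:info} measures
the information carried by the state. Section~\ref{s:weak} defines the weak and
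the strong admissible controls. The main theorem is proved in
Section~\ref{s:main}, and Section~\ref{s:example} contains the example. Two
proofs of a routine nature are placed in Appendix~\ref{s:app}.

\subsection*{Notation}

We fix $T>0$. Matrices carry the Frobenius norm, and $A^+$ is the Moore--Penrose
inverse. The space $\cP(K)$ of probability measures on $K$ carries the weak
topology, and $\pi(f):=\int f\,\rd\pi$. We write $L(\pi)$ for the affine hull of
the support of $\pi$, and $\dim\pi$ for its dimension. The constant $C$ may
change from line to line.

\section{The control problem}\label{s:problem}

The following assumptions are in force throughout.

\begin{assumption}\label{a:prior}
The parameter set $K\subset\R^m$ is compact, and $\cU$ is a compact metric
space.
\end{assumption}

\begin{assumption}\label{a:coeff}
The functions $b:[0,T]\times\R^d\times\cU\to\R^{d\times m}$ and
$\sigma:[0,T]\times\R^d\times\cU\times K\to\R^{d\times d'}$ are bounded,
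continuous, and Lipschitz in $y$ uniformly in the other variables. There are
continuous functions $a_0,\dots,a_m$ with
\[
  \sigma\sigma^\intercal(t,y,u,\ell)=a(t,y,u,\ell)
  :=a_0(t,y,u)+\sum_{i=1}^m\ell_i\,a_i(t,y,u),\qquad \ell\in K .
\]
\end{assumption}

\begin{assumption}\label{a:cost}
The costs $k(t,y,u,\ell)$ and $g(y,\ell)$ are continuous, and
$0\le k,g\le C(1+|y|^p)$ for some $p>0$.
\end{assumption}

\begin{remark}
The model of \cite{CKM} has $d=1$, $a_1=\dots=a_m=0$ and $\inf a_0>0$. A known
part of the drift is included by giving $\lambda$ a constant coordinate. A
volatility which is affine in $\lambda$ is included by adjoining the products
$\lambda_i\lambda_j$. If $\lambda$ has finitely many values, any dependence of
drift and volatility on $\lambda$ is allowed, since the values can be relabeled
as unit vectors.
\end{remark}

Let $(t,y,\pi)\in\S:=[0,T]\times\R^d\times\cP(K)$, let $\lambda$ have law $\pi$,
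and let $W$ be an independent Brownian motion. For every $\cU$-valued process
$u$ which is progressive for the augmented filtration of $(\lambda,W)$, the
equation
\begin{equation}\label{e:state}
  \rd Y_s=b(s,Y_s,u_s)\lambda\,\rd s+\sigma(s,Y_s,u_s,\lambda)\,\rd W_s,
  \qquad Y_s=y\ \text{ for }s\le t,
\end{equation}
has a unique strong solution $Y^u$. The cost of $u$ is
\[
  \cJ(u;t,y,\pi):=\E\Bigl[\int_t^Tk(s,Y^u_s,u_s,\lambda)\,\rd s
  +g(Y^u_T,\lambda)\Bigr].
\]
All moments of $\sup_s|Y^u_s-y|$ are bounded uniformly in the control and the
parameter. This provides the uniform integrability needed below, and we do not
mention it again. We often omit the arguments of $k$ and of the coefficients.

Let $\cA^{obs}$ be the set of those $u$ which are also progressive for the
completed filtration of $Y^u$. This is the class used in \cite{CKM}. It is too
large as soon as the control acts on the volatility.

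\begin{remark}\label{r:leak}
Let $d=m=1$, $K=\cU=\{1,2\}$, $b=0$, $\sigma=u$, $k=|u-\ell|$, $g=0$ and $t=0$,
and let $\pi$ be uniform. The control given by $u_0=1$ and $u_s=\lambda$ for
$s>0$ lies in $\cA^{obs}$, because $\langle Y^u\rangle_s=\lambda^2s$. It costs
nothing. Yet the dynamics do not involve $\lambda$, and every piecewise constant
feedback costs $T/2$. Some restriction of $\cA^{obs}$ is therefore needed
already in the setting of \cite{CKM}. There it enters implicitly, through the
independence of $\lambda$ and $Y^u$ under the reference measure.
\end{remark}

\begin{definition}
A \emph{feedback} is a progressively measurable map
$\phi:[0,T]\times C([0,T];\R^d)\to\cU$. It is \emph{well posed} if, for every
$\ell\in K$, every $t$ and every prescribed path on $[0,t]$, the equation in
\eqref{e:state} with $\lambda=\ell$ and $u=\phi(\cdot,Y)$ has a weak solution on
$[t,T]$ which is unique in law. It is \emph{piecewise constant} if
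$\phi(s,Y)=\phi_i(Y_{\cdot\wedge t_i})$ for $s\in(t_i,t_{i+1}]$, for some grid
$0=t_0<\dots<t_r=T$.
\end{definition}

Piecewise constant feedbacks are well posed and define controls in $\cA^{obs}$,
as one sees by solving \eqref{e:state} interval by interval. Let
$\hat V(t,y,\pi)$ be the infimum of their costs. Let $\hat V^n(t,y,\pi)$ be the
infimum over those with grid $\T^n:=\{i2^{-n}T:0\le i\le 2^n\}$ whose decisions
depend only on the values of $Y$ on $\T^n$. A piecewise constant feedback is
\emph{randomized} if the $\phi_i$ also depend on a random element independent of
$(\lambda,W)$. By Fubini's theorem, randomization lowers neither infimum.

The arguments below concern only laws. We may therefore replace $\sigma$ by
$a^{1/2}$, which is again Lipschitz in $y$ by the inequality
$|(AA^\intercal)^{1/2}-(BB^\intercal)^{1/2}|\le\sqrt2\,|A-B|$ of \cite{AY}.
From now on $\sigma=a^{1/2}$.

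\section{Information and the conditional distribution}\label{s:info}

Let $\Omega:=C([0,T];\R^d)\times L^0([0,T];\cU)$, where the second factor
carries convergence in measure. The coordinates are $(Y,u)$, and $\cG_s$ is
generated by their restriction to $[0,s]$. Stopping times refer to
$(\cG_{s+})$. Fix $u_\circ\in\cU$. For a stopping time $\tau$, let $\omega^\tau$
be the path with $Y$ stopped at $\tau$ and $u=u_\circ$ afterwards. The strict
past is $\cG_{\tau-}=\sigma(\tau,\omega^\tau)$. It is generated by the sets
$A\cap\{\tau\ge s\}$ with $A\in\cG_s$, and it does not record what is seen
immediately after $\tau$. For deterministic $s$ we have $\cG_{s-}=\cG_s$.

An \emph{$\ell$-solution at $(t,y)$} is a law on $\Omega$ under which
$(Y,u)=(y,u_\circ)$ up to time $t$, and $Y-\int_t^\cdot b\ell\,\rd s$ is a
martingale on $[t,T]$ with quadratic variation
$\int_t^\cdot a(s,Y_s,u_s,\ell)\,\rd s$. An \emph{experiment at $(t,y)$} is a
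Borel family $(P^\ell)_{\ell\in K}$ of $\ell$-solutions. Given also a prior
$\pi$, we put $\P:=\pi(\rd\ell)P^\ell(\rd\omega)$, write $\lambda$ for the first
coordinate, and let $\pi_{\tau-}$ be the conditional law of $\lambda$ given
$\cG_{\tau-}$.

\begin{definition}
Let $L\subset\R^m$ be an affine subspace which meets $K$, and let $\Pi_L$ be the
orthogonal projection onto its direction space. An action $u$ is \emph{regular
for $L$ at $(t,y)$} if $a(t,y,u,\cdot)$ is constant on $L$ and the range of this
constant matrix contains the range of $b(t,y,u)\Pi_L$. The \emph{information
rate} is
\[
  \iota_L(t,y,u):=|\sigma^+b\,\Pi_L|^2\ \text{ if $u$ is regular},
  \qquad \iota_L(t,y,u):=\infty\ \text{ otherwise}.
\]
For an initial time $t$ we put $H^L_s:=\int_t^s\iota_L(r,Y_r,u_r)\,\rd r$.
\end{definition}

On the closed set of $(t,y,u)$ at which $a$ is constant on $L$, we have
\begin{equation}\label{e:iota}
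  \iota_L=\sup_{\eps>0}\tr\bigl(\Pi_Lb^\intercal(a+\eps)^{-1}b\,\Pi_L\bigr).
\end{equation}
Hence $\iota_L$ is lower semicontinuous, and by Fatou's lemma so is $H^L_s$ on
$\Omega$. Both increase with $L$. The process $H^L$ is left-continuous but may
jump to infinity. Thus the stopping times
\begin{equation}\label{e:taun}
  \tau_n:=\inf\{s\ge t:H^L_s>n\}\wedge T
\end{equation}
satisfy $H^L_{\tau_n}\le n$ and $\{\tau_n\ge s\}=\{H^L_s\le n\}$.

The next lemma says that a large amount of information flattens the posterior.
If $\dim L\ge1$ and $\nu\in\cP(K\cap L)$, let
\[
  \kappa(\nu):=\min\{\Var_\nu(\xi^\intercal\lambda):\ \Pi_L\xi=\xi,\ |\xi|=1\}.
\]
This function is continuous and concave, and $\kappa(\nu)=0$ if and only if
$\dim\nu<\dim L$.

\begin{lemma}\label{l:flat}
Let $L=L(\pi)$ have positive dimension, and let $R:=\max_{\ell\in K}|\ell|$. For
every experiment at $(t,y)$, every stopping time $\tau$ with values in $[t,T]$,
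and all $\eta,n>0$,
\[
  \P\bigl(\kappa(\pi_{\tau-})>\eta,\ H^L_\tau\ge n\bigr)
  \le\eta+\frac{R^2}{\eta^4n}.
\]
In particular, $\dim\pi_{\tau-}<\dim L$ almost surely on $\{H^L_\tau=\infty\}$.
\end{lemma}

\begin{proof}
Work in the usual $\P$-augmentation of $(\cG_s)$. Let $\pi_s$ be the c\`adl\`ag
posterior, with mean $m_s$ and covariance matrix $\Sigma_s$. The process
$a_s:=a(s,Y_s,u_s,\lambda)$ is the density of $\langle Y\rangle$, so it has a
progressive version. The innovation $M:=Y-\int_t^\cdot b\,m_s\,\rd s$ is a
martingale with $\rd\langle M\rangle_s=a_s\rd s$. Put
$\Gamma:=\Sigma b^\intercal(a_s+\eps)^{-1}$. Conditioning first on $\lambda$ and
then on the observations gives
\[
  X:=\E\int_t^T\tr(\Gamma b\Sigma)\,\rd s
  =\E\Bigl[\lambda^\intercal\int_t^T\Gamma\,\rd M\Bigr]
  \le R\Bigl(\E\int_t^T\tr(\Gamma a_s\Gamma^\intercal)\,\rd s\Bigr)^{1/2}
  \le R\sqrt X .
\]
Hence $X\le R^2$.

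Let $\varsigma:=\inf\{s\ge t:\kappa(\pi_s)<\eta^2\}\wedge T$. For almost every
$s$, the affine map $a(s,Y_s,u_s,\cdot)$ equals $a_s$ on the support of $\pi_s$.
If $s<\varsigma$, it is therefore constant on $L$, and moreover
$\Sigma_s^2\ge\eta^4\Pi_L$. Letting $\eps\downarrow0$ and using \eqref{e:iota},
we obtain $\eta^4\,\E H^L_\varsigma\le R^2$. So
$\P(\tau\le\varsigma,\,H^L_\tau\ge n)\le R^2/(\eta^4n)$.

On $\{\varsigma<\tau\}$ we have $\kappa(\pi_\varsigma)\le\eta^2$. On this event
the information available at $\varsigma$ belongs to $\cG_{\tau-}$, so
$\pi_\varsigma$ is the conditional expectation of $\pi_{\tau-}$. Jensen's
inequality gives $\E[\kappa(\pi_{\tau-})\one_{\{\varsigma<\tau\}}]\le\eta^2$,
and Markov's inequality completes the proof.
\end{proof}

\section{Weak formulation}\label{s:weak}

Let $\ell,\ell'\in K$, and let $L$ be their affine hull. Under an
$\ell$-solution, the Girsanov density
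\[
  Z^{\ell,\ell'}_s:=\exp\Bigl(\int_t^s\bigl(a^+b(\ell'-\ell)\bigr)^\intercal
  \Bigl(\rd Y_r-b\,\frac{\ell+\ell'}2\,\rd r\Bigr)\Bigr)
\]
is defined on $\{H^L_s<\infty\}$ by localization. It measures the evidence for
$\ell'$ against $\ell$ which is contained in the motion of the state. We require
that the actions contain no further evidence.

\begin{definition}\label{d:weak}
A collection $\mathfrak W$ of experiments is \emph{free of leakage} if each of
its members $(P^\ell)$, starting at $(t,y)$ say, has the following properties.
\begin{itemize}
\item[(W1)] For $\ell,\ell'\in K$ with affine hull $L$, for $s\ge t$, and for
$A\in\cG_s$ with $A\subset\{H^L_s<\infty\}$, we have
$P^{\ell'}(A)=E^\ell[Z^{\ell,\ell'}_s\one_A]$.
\item[(W2)] For every stopping time $\tau$ with values in $[t,T]$ there are
experiments $(P^\ell_\omega)_{\ell\in K}\in\mathfrak W$ at
$(\tau(\omega),Y_\tau(\omega))$, jointly Borel in $(\ell,\tau,\omega^\tau)$,
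with the following property. For each $\ell$, the kernel $P^\ell_\omega$ is a
version of the $P^\ell$-conditional law of the path after $\tau$, given
$\cG_{\tau-}$.
\end{itemize}
A \emph{weak admissible control} is a member of such a collection. A control
$u\in\cA^{obs}$ is \emph{admissible} if there is a weak admissible control
$(P^\ell)$ such that, given $\lambda$, the law of $(Y^u,u)$ on $[t,T]$ is almost
surely $P^\lambda$.
\end{definition}

The actions of a weak control need not be functions of the state, and neither
actions nor state need be functions of a driving Brownian motion. Condition
(W2) carries (W1) over to later times. To see its purpose, suppose that at some
time the projection of $\lambda\in\R^2$ onto a random direction with a
continuous law is disclosed. Any two fixed parameters are then almost surely
told apart, so (W1) says nothing afterwards, although one coordinate of
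$\lambda$ is still hidden.

The \emph{risk} of a weak control is the bounded Borel function
\[
  J(\ell):=E^\ell\Bigl[\int_t^Tk(s,Y_s,u_s,\ell)\,\rd s+g(Y_T,\ell)\Bigr].
\]
Let $V^{weak}(t,y,\pi)$ be the infimum of $\pi(J)$ over the weak admissible
controls at $(t,y)$. Let $V(t,y,\pi)$ be the infimum of $\cJ(u;t,y,\pi)$ over
the admissible controls. The following lemma, proved in
Appendix~\ref{s:app-examples}, shows that these classes contain the controls one
would expect.

\begin{lemma}\label{l:examples}
\begin{itemize}
\item[1)] The closed-loop laws of a well-posed feedback form a weak admissible
control.
\item[2)] If $\sigma$ depends only on $(t,y)$ and has a bounded inverse, then
every $u\in\cA^{obs}$ is admissible.
\item[3)] In the setting of \cite{CKM}, every weak control in the sense of that
paper yields a weak admissible control with the same cost.
\end{itemize}
\end{lemma}

Applying part 1) to piecewise constant feedbacks, we obtain
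\begin{equation}\label{e:order}
  V^{weak}\le V\le\hat V\le\hat V^n\qquad\text{on }\S .
\end{equation}

We also record a consequence of (W1). Let $\ell,\ell'\in K\cap L$, where $L$ is
now any affine subspace, and let $\tau_n$ be given by \eqref{e:taun}. By
Novikov's criterion, $Z^{\ell,\ell'}$ stopped at $\tau_n$ is a martingale.
Applying (W1) to the sets $A\cap\{\tau_n\ge s\}$, which are stable under
intersection, gives the first statement in
\begin{equation}\label{e:girsanov}
  P^{\ell'}=Z^{\ell,\ell'}_{\tau_n}P^\ell\ \text{ on }\cG_{\tau_n-},
  \qquad E^\ell\bigl[(Z^{\ell,\ell'}_{\tau_n})^2\bigr]\le e^{n|\ell-\ell'|^2}.
\end{equation}
The second follows from $H^L_{\tau_n}\le n$.

\section{Viscosity characterization and
\texorpdfstring{$\eps$}{epsilon}-optimal controls}\label{s:main}

We first study $\hat V$. We then prove $\hat V\le V^{weak}$, which is the main
step, and finally identify $\hat V$ through the HJB equation.

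\subsection{Piecewise constant controls}

A \emph{sampled policy} is a randomized piecewise constant feedback which, at
each grid time, draws its action from a finite set, with probabilities that are
continuous functions of finitely many past values of $Y$. It can be started from
any $(t,y)$, with the convention that $Y=y$ before $t$. Its risk is then a
function $\alpha(t,y,\ell)$. The next lemma is proved in
Appendix~\ref{s:app-sampled}.

\begin{lemma}\label{l:sampled}
There is a sequence of sampled policies with continuous risks $\alpha_j$ such
that
\[
  \hat V(t,y,\pi)=\inf_j\pi\bigl(\alpha_j(t,y,\cdot)\bigr)\qquad\text{on }\S .
\]
In particular, $\hat V$ is upper semicontinuous, and concave in $\pi$. Moreover,
$\hat V^n\downarrow\hat V$ pointwise.
\end{lemma}

Suppose that a randomized piecewise constant feedback also decides, from its
observations and its randomization, to stop at a grid time $\tau\ge t$ and to
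name an index $I$ from a finite set. Continuing with the $I$-th sampled policy
gives another randomized piecewise constant feedback. Therefore
\begin{equation}\label{e:paste}
  \hat V(t,y,\pi)\le
  \E\Bigl[\int_t^\tau k\,\rd s+\alpha_I(\tau,Y_\tau,\lambda)\Bigr].
\end{equation}
Take $\tau=s$ deterministic, let $I$ minimize $\pi_{s-}(\alpha_i(s,Y_s,\cdot))$
over $i\le j$, and let $j\to\infty$. This gives, for every randomized piecewise
constant feedback,
\begin{equation}\label{e:dpp}
  \hat V(t,y,\pi)\le\E\Bigl[\int_t^sk\,\rd r+\hat V(s,Y_s,\pi_{s-})\Bigr].
\end{equation}

\subsection{Approximation while the information is finite}

The point of the following proposition is that the approximating feedbacks do
not depend on $\ell$.

\begin{proposition}\label{p:emulate}
Let $P$ be an $\ell_0$-solution at $(t,y)$, and let $L\ni\ell_0$ be an affine
subspace. Let $\tau$ be a stopping time with values in $[t,T]$ such that
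$H^L_\tau$ is bounded, and let $I$ be $\cG_{\tau-}$-measurable with finitely
many values. Then there are randomized piecewise constant feedbacks, indexed by
$\eps,h>0$, which stop and name an index as in \eqref{e:paste} and have the
following property. For every $\ell\in K\cap L$, the joint law of their stopped
path, stopping time and index under the parameter $\ell$ converges weakly, as
first $h\to0$ and then $\eps\to0$, to the law of $(\omega^\tau,\tau,I)$ under
$Z^{\ell_0,\ell}_\tau P$.
\end{proposition}

\begin{proof}
Write $(\tilde Y,u)$ for the canonical process under $P$, and
$\tilde b,\tilde\sigma$ for the coefficients along it with parameter $\ell_0$.
On an extension of the space there are independent Brownian motions
$\tilde W,W'$ with
$\rd\tilde Y=\tilde b\ell_0\,\rd s+\tilde\sigma\,\rd\tilde W$, where $W'$ is
independent of everything else.

Fix smooth functions $\mathsf c,\mathsf s:[0,\infty)\to[0,1]$ with
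$\mathsf c^2+\mathsf s^2=1$, $\mathsf c=0$ on $[0,\frac12]$, and $\mathsf c=1$
on $[1,\infty)$. Define the commuting symmetric matrices
\[
  \sC:=\mathsf c(\sigma/\eps),\qquad \sS:=\mathsf s(\sigma/\eps),
  \qquad \sM:=\sigma^+\sC .
\]
Then $\sM\sigma=\sC$ and $|\sM|\le C/\eps$. A Lipschitz function on the real
line acts on symmetric matrices with the same Lipschitz constant for the
Frobenius norm. Thus, for fixed $\eps$, all three matrices are Lipschitz
functions of $\sigma$. The Lipschitz constant of $\sC$ is at most $C/\eps$, and
that of $\sigma\sS$ does not depend on $\eps$.

\emph{Step 1: The feedback.}
Take a grid of mesh $h$. Choose $u^h$ which is constant and
$\cG_{t_i}$-measurable on each $(t_i,t_{i+1}]$, such that $u^h\to u$ in measure
as $h\to0$. For instance, embed $\cU$ in a Hilbert space, average $u$ over the
preceding interval, and take a nearest point of $\cU$. Let $\tau^h$ be the first
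grid point strictly after $\tau$, or $T$ if there is none. Let $\eta_i$ record
the action chosen at $t_i$, whether $\tau^h=t_i$, and in that case $I$.

The variable $\eta_i$ is known at time $t_i$, and the later increments of
$\tilde W$ are independent of the past. By sampling successively from
conditional laws, we can therefore realize the joint law of
$(\tilde W,(\eta_i))$ in the form
\begin{equation}\label{e:marks}
  \eta_i=\psi_i(\tilde W_{\cdot\wedge t_i},\xi),
\end{equation}
where the $\psi_i$ are Borel and $\xi$ is independent of $(\tilde W,W')$. The
objects in this step are functionals of $(\tilde W,W',(\eta_i))$, so we may use
this realization to identify their law.

For $\ell\in K\cap L$, let $Y$ solve the Lipschitz equation
\begin{equation}\label{e:physical}
  \rd Y=b\ell\,\rd s
  +\sigma\bigl[\sC(\rd\tilde W-\hat\vartheta\,\rd s)+\sS\,\rd W'\bigr],
  \qquad \hat\vartheta:=\sM b(\ell-\ell_0),\qquad Y_t=y,
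\end{equation}
with all coefficients evaluated at $(s,Y_s,u^h_s,\ell)$. The process
$\hat\vartheta$ is bounded. Let $\hat Z$ be the stochastic exponential of
$\int_t^\cdot\hat\vartheta^\intercal\rd\tilde W$. Under $\hat Z_TP$, the
processes given by
\[
  \rd W:=\sC(\rd\tilde W-\hat\vartheta\,\rd s)+\sS\,\rd W',\qquad
  \rd W'':=\sS(\rd\tilde W-\hat\vartheta\,\rd s)-\sC\,\rd W'
\]
are independent Brownian motions, independent of $\xi$, by the theorems of
Girsanov and L\'evy. The process $Y$ solves \eqref{e:state} with $\lambda=\ell$,
noise $W$ and control $u^h$. Since $\sM\sigma=\sC$, we also have
\begin{equation}\label{e:recover}
  \rd\tilde W=\sM(\rd Y-b\ell_0\,\rd s)+\sS\,\rd W''.
\end{equation}
Here $\sM$ and $\sS$ are functions of $\rd\langle Y\rangle_s/\rd s$, which is
piecewise continuous. Quadratic variations, and stochastic integrals of such
integrands, are given by Borel maps of the paths which do not depend on the
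underlying measure \cite{Kar}. Hence \eqref{e:recover} and \eqref{e:marks}
recursively express $\eta_i$ as a Borel function of $Y_{\cdot\wedge t_i}$ and
$(W'',\xi)$, and this function does not depend on $\ell$. This is our feedback,
with randomization $(W'',\xi)$. Under the parameter $\ell$, its law up to
$\tau^h$ is that of $(Y,u^h,\tau^h,I)$ under $\hat Z_{\tau^h}P$.

We return to the original space. For fixed $\eps$, the usual stability estimate
for Lipschitz equations shows that $(Y,\hat Z)$ converges uniformly in $L^2$, as
$h\to0$, to the pair defined by \eqref{e:physical} with $u$ in place of $u^h$.
From now on $(Y,\hat Z)$ denotes this pair. It remains to prove that
$\sup_{s\le\tau}|Y_s-\tilde Y_s|\to0$ in probability and
$\hat Z_\tau\to Z^{\ell_0,\ell}_\tau$ in $L^1(P)$, as $\eps\to0$.

\emph{Step 2: The tracking error is $o(\eps)$.}
Let $\vartheta:=\tilde\sigma^+\tilde b(\ell-\ell_0)\one_{[t,\tau]}$. Then
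$\int|\vartheta|^2\rd s$ is bounded by a constant, and $Z^{\ell_0,\ell}_\tau$ is
the stochastic exponential of $\int\vartheta^\intercal\rd\tilde W$. Under
$Q:=Z^{\ell_0,\ell}_\tau P$, the process $B:=\tilde W-\int\vartheta\,\rd s$ is a
Brownian motion. For almost every $s\le\tau$, the action $u_s$ is regular for
$L$ at $(s,\tilde Y_s)$, so
\[
  \sigma(s,\tilde Y_s,u_s,\ell)=\tilde\sigma_s,\qquad
  \tilde b_s(\ell-\ell_0)=\tilde\sigma_s\vartheta_s .
\]
In particular $\rd\tilde Y=\tilde b\ell\,\rd s+\tilde\sigma\,\rd B$ on
$[t,\tau]$. Put $D:=Y-\tilde Y$ and $\varrho:=b(\ell-\ell_0)-\sigma\vartheta$,
where coefficients without a tilde are evaluated along $Y$. On $[t,\tau]$ we get
\begin{equation}\label{e:residual}
  |\varrho|\le C(1+|\vartheta|)|D|,\qquad
  \vartheta-\hat\vartheta=(1-\sC)\vartheta-\sM\varrho,
\end{equation}
and therefore
\begin{align*}
  \rd D={}&\bigl[(b-\tilde b)\ell+\sC\sigma(1-\sC)\vartheta
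            -\sC^2\varrho\bigr]\rd s\\
  &+\bigl[\sigma-\tilde\sigma-\sigma(1-\sC)\bigr]\rd B+\sigma\sS\,\rd W'.
\end{align*}
Since $1-\mathsf c\le\mathsf s$, we have
\[
  |\sigma(1-\sC)|\le|\sigma\sS|\le\eps e^\eps+C|D|,\qquad
  e^\eps:=\bigl|(\tilde\sigma/\eps)\,\mathsf s(\tilde\sigma/\eps)\bigr| .
\]
Now $e^\eps\le\sqrt d$, and $e^\eps_s=0$ as soon as $\eps$ is smaller than all
positive eigenvalues of $\tilde\sigma_s$. So $e^\eps\to0$ boundedly. The drift
of $D$ is bounded by $C(1+|\vartheta|)(|D|+\eps e^\eps)$, and its diffusion
coefficients by $C(|D|+\eps e^\eps)$, with $C$ independent of $\eps$. We apply
the Cauchy--Schwarz inequality to the drift, using the bound on
$\int|\vartheta|^2\rd s$, and Doob's inequality to the martingale part.
Gronwall's lemma then gives
\begin{equation}\label{e:smallo}
  E^Q\sup_{s\le\tau}|D_s|^2
  \le C\eps^2\,E^Q\int_t^T(e^\eps_s)^2\,\rd s=o(\eps^2).
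\end{equation}

\emph{Step 3: The densities.}
By \eqref{e:residual} and the bounds on $\sC$ and $\sM$, on $[t,\tau]$,
\[
  |\vartheta-\hat\vartheta|\le
  \bigl|\bigl(1-\mathsf c(\tilde\sigma/\eps)\bigr)\vartheta\bigr|
  +C(1+|\vartheta|)\frac{|D|}{\eps}.
\]
The first term is bounded by $|\vartheta|$, and it tends to zero because
$\vartheta$ lies in the range of $\tilde\sigma$. Together with \eqref{e:smallo},
this gives $E^Q\int_t^\tau|\vartheta-\hat\vartheta|^2\rd s\to0$. As $Q$ and $P$
are equivalent, $\hat Z_\tau\to Z^{\ell_0,\ell}_\tau$ in $P$-probability. All
these densities have mean one, so they converge in $L^1(P)$.
\end{proof}

\subsection{Instantaneous learning and equality of the values}

If the information can explode immediately under one parameter, then the
controller can reduce the dimension of the prior at no cost, whatever the true
parameter is.

\begin{lemma}\label{l:split}
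Let $t<T$, $L=L(\pi)$ and $\ell_0\in K\cap L$. Suppose that under some
$\ell_0$-solution $P$ at $(t,y)$, almost surely $H^L_s=\infty$ for all $s>t$.
Then there is a probability measure $\mathbf Q$ on $\cP(K\cap L)$ with
barycenter $\pi$, carried by $\{\nu:\dim\nu<\dim L\}$, such that
\[
  \hat V(t,y,\pi)\le\int\hat V(t,y,\nu)\,\mathbf Q(\rd\nu).
\]
\end{lemma}

\begin{proof}
The hypothesis forces $\dim L\ge1$. Apply Proposition~\ref{p:emulate} with the
subspace $\{\ell_0\}$ and $\tau=T$. We obtain randomized piecewise constant
feedbacks whose laws $(P^\ell_i)_{\ell\in K}$ satisfy $P^{\ell_0}_i\to P$
weakly. Fix $\delta\in(0,T-t)$ and $n$. The set $A:=\{H^L_{t+\delta}\le n\}$ is
closed and $P$-null, so $P^{\ell_0}_i(A)\to0$. By Lemma~\ref{l:examples},
\eqref{e:girsanov} applies for each value of the randomization. Hence
\[
  P^\ell_i(A)\le e^{n|\ell-\ell_0|^2/2}\,P^{\ell_0}_i(A)^{1/2}\to0,
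  \qquad\text{uniformly in }\ell\in K\cap L .
\]
By Lemma~\ref{l:flat}, we can thus choose, for each $\delta$, one of these
feedbacks with $\P(\kappa(\pi_{(t+\delta)-})>\delta)\le2\delta$.

The laws of the corresponding posteriors $\pi_{(t+\delta)-}$ have barycenter
$\pi$. By compactness they converge, along a sequence $\delta\to0$, to some
$\mathbf Q$. This measure has barycenter $\pi$ and is carried by
$\{\kappa=0\}$. Since $Y_{t+\delta}\to y$ in probability and $\hat V$ is upper
semicontinuous, the claim follows from \eqref{e:dpp} with $s=t+\delta$.
\end{proof}

\begin{proposition}\label{p:equal}
We have $\hat V\le V^{weak}$ on $\S$.
\end{proposition}

\begin{proof}
We show by induction on $\dim\pi$ that $\hat V(t,y,\pi)\le\pi(J)$, for all
$(t,y)$ and all weak admissible controls $(P^\ell)$ at $(t,y)$ with risk $J$.
Let $L:=L(\pi)$, define $\tau_n$ by \eqref{e:taun}, and put
\[
  \tau:=\lim_n\tau_n=\inf\{s\ge t:H^L_s=\infty\}\wedge T .
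\]

\emph{Step 1: Before $\tau$.}
Fix $\ell_0\in K\cap L$. Let $I$ minimize$\pi_{\tau_n-}(\alpha_i(\tau_n,Y_{\tau_n},\cdot))$ over $i\le j$. Apply
Proposition~\ref{p:emulate} to $P^{\ell_0}$, $\tau_n$ and $I$, and insert the
resulting feedbacks into \eqref{e:paste}. By \eqref{e:girsanov} and dominated
convergence in $\ell$, the limit is
\begin{align*}
  \hat V(t,y,\pi)
  &\le\E\Bigl[\int_t^{\tau_n}k\,\rd s+\alpha_I(\tau_n,Y_{\tau_n},\lambda)\Bigr]\\
  &=\E\Bigl[\int_t^{\tau_n}k\,\rd s
    +\min_{i\le j}\pi_{\tau_n-}\bigl(\alpha_i(\tau_n,Y_{\tau_n},\cdot)\bigr)\Bigr].
\end{align*}
As $j\to\infty$, the minimum decreases to
$\hat V(\tau_n,Y_{\tau_n},\pi_{\tau_n-})$. The $\sigma$-fields $\cG_{\tau_n-}$
increase to $\cG_{\tau-}$, so $\pi_{\tau_n-}\to\pi_{\tau-}$ almost surely. Upper
semicontinuity and Fatou's lemma give
\begin{equation}\label{e:upto}
  \hat V(t,y,\pi)\le
  \E\Bigl[\int_t^\tau k\,\rd s+\hat V(\tau,Y_\tau,\pi_{\tau-})\Bigr].
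\end{equation}
If $\dim\pi=0$, then $H^L=0$ and $\tau=T$, and \eqref{e:upto} is the claim.

\emph{Step 2: After $\tau$.}
Let $\dim\pi\ge1$, and let $J_\omega$ be the risk of the weak admissible control
$(P^\ell_\omega)$ given by (W2). Under $\P$, the conditional expectation of the
cost after $\tau$, given $\cG_{\tau-}$, is $\pi_{\tau-}(J_\omega)$. In view of
\eqref{e:upto}, it suffices to show that
\begin{equation}\label{e:after}
  \hat V(\tau,Y_\tau,\pi_{\tau-})\le\pi_{\tau-}(J_\omega)
  \qquad\text{for $\P$-almost every }\omega .
\end{equation}
This is an equality if $\tau=T$. If $\dim\pi_{\tau-}<\dim L$, it is the
induction hypothesis.

On the remaining event we have $\tau<T$ and $L(\pi_{\tau-})=L$, and
$H^L_\tau<\infty$ almost surely by Lemma~\ref{l:flat}. By the definition of
$\tau$, it follows that $\int_\tau^s\iota_L\,\rd r=\infty$ for all $s>\tau$.
The event belongs to $\cG_{\tau-}$. So, for almost every $\omega$ in it, this
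divergence holds $P^\ell_\omega$-almost surely for $\pi_{\tau-}$-almost every
$\ell$. Fix such an $\omega$. Lemma~\ref{l:split} applies at
$(\tau,Y_\tau,\pi_{\tau-})$, and the induction hypothesis applies to
$\mathbf Q$-almost every $\nu$. Hence
\[
  \hat V(\tau,Y_\tau,\pi_{\tau-})
  \le\int\hat V(\tau,Y_\tau,\nu)\,\mathbf Q(\rd\nu)
  \le\int\nu(J_\omega)\,\mathbf Q(\rd\nu)=\pi_{\tau-}(J_\omega),
\]
which is \eqref{e:after}.
\end{proof}

\subsection{The HJB equation}

A \emph{test function} has the form $\varphi(t,y,\pi)=\Phi(t,y,\pi(f))$, where
$f\in C(K;\R^n)$ and $\Phi(t,y,z)$ is smooth. We call it \emph{strictly concave}
if $\Phi_{zz}$ is everywhere negative definite and the coordinates
$\ell_1,\dots,\ell_m$ are among the components of $f$.

If $u$ is regular for $L(\pi)$ at $(t,y)$, put
$\theta(\ell):=\sigma^+b\,(\ell-\pi(\mathrm{id}))$ and
\begin{equation}\label{e:generator}
  \cL^u\varphi(t,y,\pi):=b\,\pi(\mathrm{id})\cdot\rD_y\varphi
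  +\tfrac12\Delta_v\big|_{v=0}\,
  \varphi\bigl(t,\,y+\sigma v,\,(1+v\cdot\theta)\pi\bigr),
\end{equation}
where $\Delta_v$ is the Laplacian in $v\in\R^d$. This is the usual generator of
the state together with its Kushner--Stratonovich filter. If $u$ is not regular,
put $\cL^u\varphi:=-\infty$.

We need a second form of \eqref{e:generator}. Let
$A^{u,\ell}:=b\ell\cdot\rD_y+\frac12\tr(a(\cdot,\ell)\rD_{yy})$. With
$z:=\pi(f)$ held fixed, let
\[
  \alpha(s,y',\ell):=\Phi(s,y',z)+\Phi_z(s,y',z)\cdot(f(\ell)-z),\qquad
  \Gamma:=\Cov_\pi(f,b\lambda)\in\R^{n\times d}.
\]
For regular $u$ we have $\sigma\theta=b(\ell-\pi(\mathrm{id}))$ on $L(\pi)$, and
differentiation gives
\begin{equation}\label{e:generator2}
  \cL^u\varphi(t,y,\pi)=\int A^{u,\ell}\alpha(t,y,\ell)\,\pi(\rd\ell)
  +\tfrac12\tr\bigl(\Phi_{zz}\Gamma a^+\Gamma^\intercal\bigr).
\end{equation}
Write $\cH\varphi:=\partial_t\varphi+\inf_{u\in\cU}\{\cL^u\varphi+\pi(k)\}$. The
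HJB equation is
\begin{equation}\label{e:HJB}\tag{HJB}
  \max\bigl\{\cH w,\ \Lambda_{\max}(\rD_{\pi\pi}w)\bigr\}=0,\qquad
  w(T,y,\pi)=\pi(g(y,\cdot)),
\end{equation}
where $\Lambda_{\max}$ formally denotes the largest eigenvalue. Thus $w$ is
concave in $\pi$, and it cannot be strictly concave where some action gives
noiseless information. The precise meaning is as follows.

\begin{definition}\label{d:visc}
Let $w:\S\to\R$ have polynomial growth in $y$, uniformly in $(t,\pi)$.
\begin{itemize}
\item[1)] We call $w$ a \emph{subsolution} if it is upper semicontinuous,
$w(T,\cdot)\le\pi(g)$, and the following holds. If $\varphi$ is a strictly
concave test function, $O$ is relatively open in $[0,T)\times\R^d$, and
$w-\varphi$ attains its maximum over $O\times\cP(K)$ at $x$, then
$\cH\varphi(x)\ge0$.
\item[2)] For an affine subspace $L$ meeting $K$, let
$\S_L:=[0,T]\times\R^d\times\cP(K\cap L)$, and let $w_L$ be the lower
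semicontinuous envelope of $w|_{\S_L}$. We call $w$ a \emph{supersolution} if it
is concave in $\pi$, $w(T,\cdot)\ge\pi(g)$, and the following holds for every
$L$. If $\varphi$ is a test function, $w_L-\varphi$ has a local minimum at
$x_0=(t_0,y_0,\pi_0)$ with $t_0<T$, and $\sup_u\iota_L$ is bounded near
$(t_0,y_0)$, then $\cH\varphi$ is not bounded below by a positive constant on
any neighborhood of $x_0$ in $\S_L$.
\end{itemize}
A \emph{viscosity solution} is both a subsolution and a supersolution.
\end{definition}

Where $\cH\varphi$ is continuous, the conclusion in 2) reads
$\cH\varphi(x_0)\le0$.

\begin{proposition}\label{p:sub}
The function $\hat V$ is a subsolution.
\end{proposition}

\begin{proof}
Let $\varphi$ and $x=(t,y,\pi)$ be as in Definition~\ref{d:visc}, normalized by
$\hat V(x)=\varphi(x)$. Compose $\Phi$, in the variable $y$, with a smooth
compactly supported map which is the identity near $y$. We may then assume that
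the derivatives of $\Phi$ are bounded and $\Phi_{zz}$ is uniformly negative
definite, for $z$ in the convex hull of $f(K)$.

Use a constant action $u$ on $[t,t+h]$, and write
\[
  \pi':=\pi_{(t+h)-},\qquad X:=\frac{Y_{t+h}-y}{\sqrt h},\qquad
  D:=\frac{\pi'(f)-z}{\sqrt h}.
\]
All moments of $X$ are bounded as $h\to0$. So the event that $Y_{t+h}$ lies
outside a fixed neighborhood of $y$ contributes $o(h)$, and \eqref{e:dpp} gives
\[
  \varphi(x)\le h\,\pi(k)+\E\,\varphi(t+h,Y_{t+h},\pi')+o(h).
\]
By Taylor's formula in $z$,
\[
  \varphi(t+h,Y_{t+h},\pi')
  =\pi'\bigl(\alpha(t+h,Y_{t+h},\cdot)\bigr)+\tfrac h2D^\intercal Q_hD,
\]
where $Q_h$ is an average of $\Phi_{zz}(t+h,Y_{t+h},\cdot)$ over the segment
from $z$ to $\pi'(f)$. The first term on the right has expectation
$\E\,\alpha(t+h,Y_{t+h},\lambda)$. It\^o's formula, applied for each value of
$\lambda$, now yields
\begin{equation}\label{e:G}
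  -\tfrac12\E[D^\intercal Q_hD]\le G+o(1),\qquad
  G:=\partial_t\varphi(x)+\int A^{u,\ell}\alpha\,\pi(\rd\ell)+\pi(k).
\end{equation}
In particular $D$ is bounded in $L^2$, and $Q_h\to\Phi_{zz}(t,y,z)$ in
probability.

For each component $f_i$ of $f$,
\[
  \Cov_\pi(f_i,a)=\lim_{h\to0}\E\bigl[(f_i(\lambda)-z_i)XX^\intercal\bigr]
  =\lim_{h\to0}\sqrt h\,\E\bigl[D_iXX^\intercal\bigr]=0 .
\]
Since $a$ is affine in $\ell$ and $f$ contains the coordinates, $a$ has zero
variance under $\pi$. It is therefore constant on $L(\pi)$.

Along a subsequence, $(X,D)$ converges in law to a pair $(X_0,D_0)$. Uniform
integrability gives
\[
  \E[X_0X_0^\intercal]=a,\qquad
  \E[D_0X_0^\intercal]
  =\lim h^{-1}\E\bigl[(f(\lambda)-z)(Y_{t+h}-y)^\intercal\bigr]=\Gamma .
\]
If $av=0$, then $v\cdot X_0=0$, so $\Gamma v=0$, and so
$\Var_\pi(v\cdot b\lambda)=0$. Thus $u$ is regular for $L(\pi)$. Linear
regression of $D_0$ on $X_0$ shows that
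$\E[D_0D_0^\intercal]\ge\Gamma a^+\Gamma^\intercal$. By \eqref{e:G} and Fatou's
lemma,
\[
  G\ge-\tfrac12\E[D_0^\intercal\Phi_{zz}D_0]
  \ge-\tfrac12\tr\bigl(\Phi_{zz}\Gamma a^+\Gamma^\intercal\bigr).
\]
As $u$ was arbitrary, \eqref{e:generator2} gives $\cH\varphi(x)\ge0$.
\end{proof}

\begin{proposition}\label{p:max}
Every subsolution $w$ satisfies $w\le\hat V$.
\end{proposition}

\begin{proof}
Fix $u\in\cU$, $s\in(0,T]$, and a continuous function $\beta\ge0$ of polynomial
growth such that $w(s,y,\pi)\le\pi(\beta(y,\cdot))$ for all $(y,\pi)$. For
$t\le s$, let $\gamma(t,y,\ell)$ be the expectation of
$\int_t^sk\,\rd r+\beta(Y_s,\ell)$ under the constant action $u$ and the
parameter $\ell$. We claim that
\begin{equation}\label{e:linear}
  w(t,y,\pi)\le\pi(\gamma(t,y,\cdot)),\qquad t\le s .
\end{equation}

Granting the claim, apply it backwards over the sampling and decision times of
a sampled policy, with the earlier samples and actions held fixed. At each of
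these times, the continuation risk is a convex combination of the next
continuation risks, with weights which do not depend on $\ell$. Hence
$w\le\pi(\alpha_j)$ for every $j$, and Lemma~\ref{l:sampled} gives
$w\le\hat V$.

\emph{Step 1: Smooth approximations.}
For fixed $\ell$, the function $\gamma(\cdot,\ell)$ is a locally uniform limit
on $[0,s]\times\R^d$ of smooth functions $\gamma'\ge0$ with
$(\partial_t+A^{u,\ell})\gamma'+k\le0$. This follows by shaking the coefficients
\cite{Kry}, as we briefly recall. Extend the coefficients and $k$ constantly in
time, and evaluate them at $(r,Y_r)+e_r$, where $e$ is progressive with values
in $[0,\eps]\times\{|y|\le\eps\}$. Let $\gamma_\eps$ be the supremum of the
expected cost over $e$. By stability of Lipschitz equations,
$\gamma_\eps\to\gamma$ locally uniformly. By dynamic programming, for every
constant $e$ the process $\gamma_\eps((r,Y_r)-e)+\int^r k$ is a supermartingale
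along the unshaken equation. Averaging over $e$ with a smooth density gives
$\gamma'$.

\emph{Step 2: Proof of \eqref{e:linear}.}
Let $\Psi:=e^{c(T-t)}(1+|y|^2)^q$, where $q$ is so large that $\Psi$ grows faster
than $w$, and $c$ is so large that $(\partial_t+A^{u,\ell})\Psi\le-1$ for all
$\ell\in K$. Given $\delta\in(0,1)$, take any $R$ such that
$w-\delta\Psi\le-1$ for $|y|\ge R$.

By Step 1, continuity in $\ell$ and compactness of $K$, there are a finite
continuous partition of unity $(\chi_i)$ on $K$ and smooth functions
$\gamma_i\ge0$ such that $\bar\gamma:=\sum_i\chi_i(\ell)\gamma_i(t,y)$ satisfies
\[
  |\bar\gamma-\gamma|\le\frac\delta2,\qquad
  (\partial_t+A^{u,\ell})\bar\gamma+k\le\frac\delta2
  \qquad\text{for }t\le s,\ |y|\le R,\ \ell\in K .
\]
Let $f$ consist of the $\chi_i$ and the coordinates of $\ell$. Choose
$\delta'>0$ with $\delta'\sup|f|^2\le\delta/2$. Then
\[
  \varphi:=\pi(\bar\gamma)+\delta\Psi-\delta'|\pi(f)|^2
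\]
is a strictly concave test function, and $w\le\varphi$ if $t=s$ or $|y|\ge R$.
If $w-\varphi$ were positive somewhere on $\{t\le s\}$, it would attain its
maximum at a point with $t<s$ and $|y|<R$. At that point $\cH\varphi\ge0$, so
$u$ is regular, and \eqref{e:generator2} gives
\[
  0\le\partial_t\varphi+\cL^u\varphi+\pi(k)\le\frac\delta2-\delta<0 .
\]
Hence $w\le\varphi\le\pi(\gamma)+\delta/2+\delta\Psi$ for $|y|\le R$. Letting
$R\to\infty$ and then $\delta\to0$ proves \eqref{e:linear}.
\end{proof}

\begin{proposition}\label{p:super}
The function $\hat V$ is a supersolution.
\end{proposition}

\begin{proof}
Concavity and the terminal condition are already known. Suppose that the
remaining condition fails for some $L$, $\varphi$ and $x_0$, normalized by
$\hat V_L(x_0)=\varphi(x_0)$. Then there are $f\in C(K;\R^n)$ and $r,c>0$ such
that, with
\[
  q:=|t-t_0|^2+|y-y_0|^2+|\pi(f)-\pi_0(f)|^2,\qquad
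  N:=\{x\in\S_L:q(x)\le r\},
\]
we have $t<T$, $\hat V\ge\varphi$ and $\cH\varphi\ge2c$ on $N$, and $\iota_L$ is
bounded there. The last property implies that $(\partial_t+\cL^u)q$ is bounded
on $N\times\cU$. So, for small $\delta>0$, the function
$\psi:=\varphi+\delta(r/2-q)$ satisfies $\cH\psi\ge c$ on $N$.

Let $w:=\max\{\hat V,\psi\}$ on the closed set $N$, and $w:=\hat V$ elsewhere.
This function is upper semicontinuous. Suppose that a strictly concave test
function $\tilde\varphi$ touches $w$ from above at $x$, as in
Definition~\ref{d:visc}. If $w(x)=\hat V(x)$, then $\tilde\varphi$ touches
$\hat V$ as well, and $\cH\tilde\varphi(x)\ge0$ by Proposition~\ref{p:sub}.
Otherwise $x\in N$ and $q(x)<r/2$, so $\psi-\tilde\varphi$ has a local maximum
on $\S_L$ at $x$. The variations in \eqref{e:generator} stay in $\S_L$, and
therefore $\cH\tilde\varphi(x)\ge\cH\psi(x)>0$.

Thus $w$ is a subsolution, and $\psi\le\hat V$ on $N$ by
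Proposition~\ref{p:max}. This gives $\hat V_L(x_0)\ge\varphi(x_0)+\delta r/2$,
a contradiction.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:prior}--\ref{a:cost} hold, and let admissibility be
understood as in Definition~\ref{d:weak}.
\begin{itemize}
\item[1)] We have $V^{weak}=V=\lim_n\hat V^n$ on $\S$.
\item[2)] For every $(t,y,\pi)\in\S$ and $\eps>0$, there are $n$ and an
$\eps$-optimal admissible control which changes its action only on $\T^n$ and
depends only on the values of the state on $\T^n$.
\item[3)] The function $V$ is a viscosity solution of \eqref{e:HJB} in the sense
of Definition~\ref{d:visc}, and it dominates every subsolution. In particular,
it is the largest viscosity solution.
\end{itemize}
\end{theorem}

\begin{proof}
Part 1) follows from \eqref{e:order}, Lemma~\ref{l:sampled} and
Proposition~\ref{p:equal}. Part 2) follows from 1), the definition of
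$\hat V^n$ and Lemma~\ref{l:examples}. Since $V=\hat V$, part 3) is the content
of Propositions~\ref{p:sub}--\ref{p:super}.
\end{proof}

\begin{remark}
Parts 1) and 2) extend to unbounded priors. Let $K$ be closed, and suppose that
the assumptions hold on each of its compact subsets. Suppose also that, for some
$p\ge1$,
\[
  |\sigma|\le C(1+|\ell|),\qquad k+g\le C(1+|y|^p+|\ell|^p),\qquad
  \pi(|\ell|^p)<\infty .
\]
For fixed $(t,y)$, every risk is then at most $C(1+|\ell|^p)$. So the parameters
outside a large ball contribute arbitrarily little to the cost, uniformly over
all controls. A weak admissible control stays admissible when the parameter set
is intersected with the ball, and it suffices to apply the theorem to the
conditioned prior.
\end{remark}

\section{An example}\label{s:example}

A small model shows the limits of the theory. Let $d=m=1$ and $K=\cU=\{0,1\}$,
and take
\[
  \rd Y_s=\lambda\sin(Y_s)\,\rd s,\qquad k=|u-\ell|,\qquad g=0 .
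\]
If $\sin y\ne0$, a single early observation discloses $\lambda$. If $\sin y=0$,
the state never moves. By Theorem~\ref{t:main},
\[
  V(t,y,\pi)=(T-t)\min\bigl\{\pi(\{0\}),\pi(\{1\})\bigr\}\,\one_{\{\sin y=0\}},
\]
so the value function is discontinuous.

The function $w\equiv0$ is a second viscosity solution. Indeed, a strictly
concave test function can touch it from above only at a Dirac prior. There both
actions are regular, $\partial_t\varphi\ge0$ and $\partial_y\varphi=0$, so
$\cH\varphi\ge0$. For the supersolution property, note that $\iota_\R=\infty$ on
a dense set, so only $L=\{0\}$ and $L=\{1\}$ have to be checked. For these,
$\partial_t\varphi\le0$, $\partial_y\varphi=0$ and $\min_uk=0$ at a contact
point. Hence ``largest'' cannot be replaced by ``unique'' in
Theorem~\ref{t:main}.

Finally, add a noise $\eps\,\rd W$, which places the model in the setting of
\cite{CKM}. Start at $(0,0)$ with the uniform prior. As $\eps\to0$, the process
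$Y/\eps$ converges to the solution of $\rd X=\lambda X\,\rd s+\rd W$ with
$X_0=0$. The variable $X_{T/2}$ is centered Gaussian, with variance $T/2$ if
$\lambda=0$ and $(e^T-1)/2$ if $\lambda=1$. A threshold test on $|Y_{T/2}|/\eps$
therefore guesses $\lambda$ with a limiting error probability below $1/2$. It
follows that the upper limit of the values with noise is strictly less than
$T/2$, which is the value without noise. The degenerate problem is thus not, in
general, the limit of its elliptic regularizations.

\appendix
\section{Appendix}\label{s:app}

\subsection{Proof of Lemma~\ref{l:examples}}\label{s:app-examples}

1) Let $\mathfrak W$ consist of the closed-loop laws started from all times and
all histories, with the path before the starting time forgotten. By uniqueness,
these laws are Borel in the time, the history and $\ell$. Conditional laws of a
solution, and concatenations of solutions at a stopping time, are again
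solutions \cite[Chapter~6]{SV}. Together with uniqueness, the first of these
facts gives (W2).

For (W1), let $L$ be the affine hull of $\ell$ and $\ell'$, and let $\tau_n$ be
as in \eqref{e:taun}. Under $Z^{\ell,\ell'}_{\tau_n}P^\ell$, the state solves the
closed-loop equation with parameter $\ell'$ up to $\tau_n$. Indeed, almost
everywhere on that interval the two covariances agree and
$aa^+b(\ell'-\ell)=b(\ell'-\ell)$. Discard the path after $\tau_n$, and continue
it with the closed-loop law for $\ell'$. By uniqueness, the new path has law
$P^{\ell'}$. If $A\in\cG_s$ and $A\subset\{H^L_s\le n\}$, the new path lies in
$A$ whenever the old one does. Hence
\[
  P^{\ell'}(A)\ge E^\ell[Z^{\ell,\ell'}_s\one_A].
\]
The same holds with $\ell$ and $\ell'$ exchanged. So the two laws are equivalent
on the $\cG_s$-subsets of $\{H^L_s\le n\}$, and
$Z^{\ell,\ell'}_sZ^{\ell',\ell}_s=1$ there. Both inequalities are therefore
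equalities. Now let $n\to\infty$.

2) Every $u\in\cA^{obs}$ agrees almost everywhere with $\phi(\cdot,Y^u)$ for
some feedback $\phi$. Under the stated hypothesis every feedback is well posed,
by Girsanov's theorem and uniqueness for the driftless equation. Given
$\lambda$, the process $Y^u$ almost surely solves the closed-loop equation, so
1) applies.

3) Here $\sigma$ does not depend on $\ell$ and has a bounded inverse. For any
law $P^0$ of $(Y,u)$ under which $Y$ solves the driftless equation, put
\[
  P^\ell:=\exp\bigl(\ell^\intercal\Upsilon_T
    -\tfrac12\ell^\intercal\langle\Upsilon\rangle_T\,\ell\bigr)P^0,
  \qquad \Upsilon:=\int_t^\cdot b^\intercal a^{-1}\,\rd Y .
\]
These experiments satisfy (W1). By Bayes' formula, their conditional laws given
$\cG_{\tau-}$ are obtained in the same way from $P^0(\,\cdot\,|\,\cG_{\tau-})$.
The exceptional null set does not depend on $\ell$, and on it we use a constant
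action. So the collection of all these experiments also satisfies (W2).

In a weak control of \cite{CKM}, the drift of $Y$ is $b\,m_s$, where $m_s$ is the
mean of the probability measure proportional to
$\exp(\ell^\intercal\Upsilon_s
-\frac12\ell^\intercal\langle\Upsilon\rangle_s\ell)\,\pi(\rd\ell)$, and the costs
are averaged over this measure. Remove the drift by Girsanov's theorem, and let
$P^0$ be the resulting law of $(Y,u)$. By It\^o's formula, the density of
$\int P^\ell\,\pi(\rd\ell)$ with respect to $P^0$ is the stochastic exponential
of $\int m^\intercal\rd\Upsilon$. This mixture is therefore the original law,
and the costs agree by Bayes' formula. \qed

\subsection{Proof of Lemma~\ref{l:sampled}}\label{s:app-sampled}

For a sequence of actions $v=(v_i)$, let $Y^v$ be the state under the
corresponding deterministic control and the parameter $\ell$. If a sampled
policy draws $v_i$ with probability $p_i(v_i\,|\,Y)$, its risk is the finite sum
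\[
  \alpha(t,y,\ell)=\sum_v\E\Bigl[\prod_ip_i(v_i\,|\,Y^v)
  \Bigl(\int_t^Tk\,\rd s+g(Y^v_T,\ell)\Bigr)\Bigr].
\]
By stability of Lipschitz equations, this expression is continuous in
$(t,y,\ell)$, in the actions, and in the decision and sampling times.

Fix $(t,y,\pi)$ and a piecewise constant feedback $(\phi_i)$. We replace its
rules one at a time, beginning with the last. Suppose that the rules after $t_i$
already have the form required of a sampled policy. Given $\lambda$ and
$Y_{\cdot\wedge t_i}$, the expected remaining cost is then continuous in the
action at $t_i$ and bounded by $C(1+|Y_{t_i}|^p)$. So we may first replace
$\phi_i$ by a uniformly close rule with finitely many values, at an arbitrarily
small cost. Next, we approximate the vector $(\one_{\{\phi_i=v\}})_v$, in $L^2$
for the law of $Y_{\cdot\wedge t_i}$, by continuous functions of finitely many
coordinates, and project these onto the simplex. This again changes the cost
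arbitrarily little. After finitely many steps we arrive at a sampled policy.

Thus $\hat V$ is the infimum of the continuous functions
$\pi(\alpha(t,y,\cdot))$ over all sampled policies. Since $\S$ is separable and
metrizable, a countable subfamily has the same infimum.

Finally, round all decision and sampling times of a sampled policy up to
$\T^n$. This preserves their order, and the risk converges as $n\to\infty$. For
a suitable fixed value of the randomization, the rounded policy is a competitor
for $\hat V^n(t,y,\pi)$ whose cost is no larger. Hence
$\lim_n\hat V^n\le\hat V$. The reverse inequality and the monotonicity in $n$
are clear. \qed

\end{document}
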